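# Short Explanations of Voting Outcomes Are Hard to Find, Assuming LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

Peters, Procaccia, Psomas and Zhou showed that, with $m$ alternatives, a Borda outcome can be derived from a fixed list of axioms in $O(m^2)$ steps, and a plurality outcome in $O(m)$ steps. They raised the problem of finding the shortest such explanation for a given profile. We study this problem in their axiom systems, with voter counts written in binary. Our main lower bounds assume that Learning With Errors (LWE) in dimension $d$ is hard with modulus $2^{\lceil d^\gamma\rceil}$ for every $\gamma<1$. For Borda, no polynomial-time algorithm then guarantees $o(m^2)$ steps, even on profiles that have an explanation with $m^{1+\varepsilon}$ steps. For plurality, none achieves approximation ratio $m^{1/2-\varepsilon}$, and we give an unconditional $O(\sqrt m\log m)$-approximation. Assuming only LWE with polynomial modulus, Borda has no constant-factor approximation even when there are at most $m$ voters.

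## 1 Introduction

A voter who doubts the result of an election can be answered with an argument. Cailloux and Endriss [2016] proposed to start from elections whose winners are evident, and to reach the actual election through consistency axioms. Such an argument is useful only if it is short. Peters et al. [2020] proved that $O(m^2)$ steps suffice for Borda and $O(m)$ for plurality. They also proved that, under their axioms, these bounds are tight for uniformly random profiles as the electorate grows.

An individual profile, however, may have a much shorter explanation. Peters et al. suggested searching for the shortest one, and reported that standard search techniques did not appear to succeed. We ask how close an efficient algorithm can come.

**Applications** The question matters most when $m$ is large. In the food donation system of Lee et al. [2019], for example, Borda chooses among hundreds of recipients. Quadratic explanations are impractical there, but one might hope to produce a nearly linear explanation whenever one exists.

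**Our Approach** Boixel and de Haan [2021] established the intractability of finding justifications when the axioms are part of the input. Here the axioms are fixed, and finding some explanation is easy. Contet et al. [2025] minimize a different object, a set of pairwise comparisons that forces the winner. The closest hardness result is due to Collins et al. [2007]: it is NP-hard to find the fewest positive integers whose subset sums contain a given set. That problem resembles ours for plurality, but exact hardness leaves good approximations possible. For the two axiom systems considered here, we know of no earlier inapproximability result, and of no ratios better than the $O(m^2)$ and $O(m)$ implied by Peters et al.

We construct profiles that have short explanations but look like random profiles that have none. Playing pseudorandomness against a counting bound is the method of Razborov and Rudich [1997] and Kabanets and Cai [2000]. Cryptographic obstacles to proof search go back to Krajíček and Pudlák [1998].

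Our building block is the familiar low-rank-plus-noise LWE matrix [e.g., Goldwasser et al., 2010]. Vaikuntanathan and Zamir [2025] and Braverman and Newman [2025] use noisy low-rank matrices recursively to obtain pseudorandom matrices that admit fast multiplication. We need a different recursion, which makes the entries long while keeping the matrix a combination of few simple matrices *over the rationals*.

**Our Results** In Section 3 we use lattice reduction to obtain approximation ratios $O(\sqrt m\log m)$ for plurality and $O(m^{3/2}\log m)$ for Borda (Theorem 1). These bounds are unconditional.

Section 4 contains our main result, Theorem 2. Suppose that LWE is hard with modulus $2^{\lceil d^\gamma\rceil}$ for every $\gamma<1$, and that voter counts are written in binary. Then no efficient algorithm distinguishes Borda outcomes explainable in $m^{1+\varepsilon}$ steps from those requiring more than $m^2/64$. Thus the quadratic guarantee of Peters et al. is optimal among efficient algorithms, up to a constant, *even on profiles with nearly linear explanations*. These hard profiles have exponentially many voters. With at most $m$ voters we rule out every constant ratio, assuming only LWE with polynomial modulus.

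Under the first assumption, the exponent $1/2$ for plurality is optimal (Theorem 3). That lower bound cannot be turned into NP-hardness under many-one reductions unless $\mathrm{NP}=\mathrm{coNP}$ (Proposition 1).

## 2 Preliminaries

### 2.1 Basic Terminology

There is a set $\mathcal A$ of $m\ge2$ alternatives. A *profile* $\mathbf R$ is a nonempty multiset of $n$ rankings, given as a list of rankings with multiplicities in binary. We write $\oplus$ for the sum of profiles, $k\mathbf R$ for $k$ copies, and $\overline{\mathbf R}$ for the profile with every ranking reversed. Logarithms are binary, and $[q]=\{0,\dots,q-1\}$.

The *margin* $\delta^{\mathbf R}_{xy}$ is the number of voters ranking $x$ above $y$ minus the number ranking $y$ above $x$. Borda elects the maximizers of $\beta^{\mathbf R}_x=\sum_y\delta^{\mathbf R}_{xy}$. Plurality elects the maximizers of $\alpha_x^{\mathbf R}$, the number of voters ranking $x$ first.

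Let $\tau_\pi$ be the margin matrix of a single ranking $\pi$. A *gradient* is a matrix $(\nabla p)_{xy}=p_x-p_y$ with $p\in\mathbb Q^{\mathcal A}$.

We use the following device of McGarvey [1953]. Partition $\mathcal A$ into ordered lists $I_1,J_1,\dots,I_r,J_r,Z$, and let bars denote reversal. The rankings

$$\pi=I_1J_1\cdots I_rJ_rZ,\qquad \pi'=\bar Z\,\bar I_r\bar J_r\cdots\bar I_1\bar J_1 \tag{1}$$

agree only on pairs between $I_s$ and $J_s$. Hence $\tau_\pi+\tau_{\pi'}$ equals $2$ on each $I_s\times J_s$, equals $-2$ on each $J_s\times I_s$, and vanishes elsewhere.

### 2.2 Explainability Framework

We follow Peters et al. [2020]. The atom $[\mathbf R\mapsto A]$ asserts that $A$ is the winner set at $\mathbf R$. An *explanation* is a sequence of propositional formulae ending in this atom. Each formula is an axiom instance, a tautology, or a consequence of two earlier formulae by modus ponens. Background axioms say that each profile has exactly one nonempty winner set. The *length* is the number of formulae.

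The system $\mathcal S_{\rm Borda}$ has the following axioms.

- **ELEM.** The profile $\mathbf R^A_{\rm elem}$ elects $A$. Its two voters both rank $A$ above $\mathcal A\setminus A$ and disagree on all other pairs.
- **CYCL.** The profile $\mathbf R^\pi_{\rm cyc}$, consisting of the $m$ rotations of $\pi$, elects $\mathcal A$.
- **CANC.** A profile with zero margins elects $\mathcal A$.
- **REINF.** If $\mathbf R$ elects $A$, $\mathbf R'$ elects $A'$, and $A\cap A'\ne\emptyset$, then $\mathbf R\oplus\mathbf R'$ elects $A\cap A'$.
- **REINF-SUB.** If $\mathbf R\oplus\mathbf R'$ elects $A$ and $\mathbf R'$ elects $\mathcal A$, then $\mathbf R$ elects $A$.
- **MULT** and **SIMP.** If $\mathbf R$ elects $A$, then so does $k\mathbf R$, and conversely.

The system $\mathcal S_{\rm Plu}$ has **REINF** and two further axioms.

- **LOLLI.** Every positive multiple of $\mathbf R^A_{\rm lolli}$ elects $A$. Its $|A|$ voters put $A$ on top, in the rotations of a fixed order, and agree on the rest.
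- **TOPS.** Profiles with equal plurality scores have equal outcomes.

Let $L_{\rm B}(\mathbf R)$ and $L_{\rm P}(\mathbf R)$ be the minimum lengths of explanations of the Borda and plurality outcomes in these systems. An *explanation algorithm* returns a correct explanation on every profile. It has *ratio* $\rho$ if the length is at most $\rho$ times the minimum.

### 2.3 Explanations as Linear Combinations

The next two lemmas adapt the arguments of Peters et al. to individual profiles. Their proofs are in Appendix A.

**Lemma 1.** *The matrix $\delta^{\mathbf R}$ is a gradient plus a rational combination of at most $L_{\rm B}(\mathbf R)$ matrices $\tau_\pi$. The vector $\alpha^{\mathbf R}$ is a rational combination of at most $L_{\rm P}(\mathbf R)$ vectors in $\{0,1\}^{\mathcal A}$.*

**Lemma 2.** *The following can be done in polynomial time.*

1. *Given $\delta^{\mathbf R}$ as a gradient plus a rational combination of $k$ matrices $\tau_\pi$, construct a Borda explanation of length $O(k+\min\{m,\log(nm)\})$.*
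2. *Given a partition of the integer $\max_x\alpha^{\mathbf R}_x$ into $k$ positive integer parts, and each $\alpha^{\mathbf R}_x$ as a subset sum of the parts, construct a plurality explanation of length $O(k)$.*

## 3 An Upper Bound via Lattice Reduction

A *$\Gamma$-solver* receives a basis of a lattice in $\mathbb Z^t$ and an integer target. It returns a lattice vector whose Euclidean distance to the target is within a factor $\Gamma(t)$ of the minimum. We take $\Gamma$ to be nondecreasing and efficiently computable, with $1\le\Gamma(t)\le2^t$. The nearest-plane algorithm is a polynomial-time solver with $\Gamma(t)=2^{t/2}$ [Lenstra et al., 1982, Babai, 1986].

**Theorem 1.** *Let $L$ be the minimum explanation length for the rule in question. In polynomial time, with access to a $\Gamma$-solver, one can find an explanation of length*

$$O\big(t\log(2t\Gamma(t))\big)\ \text{ for plurality},\qquad O\big(mt\log(2t\Gamma(t))\big)\ \text{ for Borda},$$

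*where $t=O(L\log 2L)$. In particular, there are polynomial-time explanation algorithms with ratio $O(\sqrt m\log m)$ for plurality and $O(m^{3/2}\log m)$ for Borda.*

The algorithm does not recover the coefficients in Lemma 1. It builds substitutes from the input. The counting step below is standard for sets with distinct subset sums [cf. Lev and Yuster, 2011], and lattices were applied to subset sums with hidden weights by Nguyen and Stern [1999].

**Lemma 3.** *Suppose we are given nonnegative integers, each a $\{0,\pm1\}$-combination of the same $k$ unknown rationals. Using a $\Gamma$-solver, we can select positive integers $z_1<\dots<z_t$ among them, with $t=O(k\log2k)$, and express every given integer $v$ as*

$$v=\sum_{l:\,z_l\le v}a_lz_l,\qquad a_l\in\mathbb Z, \tag{2}$$

*with $|a_l|\le\sqrt t\,\Gamma(t)$. This takes polynomial time.*

*Proof.* Scan the distinct positive inputs in increasing order, and select the first. Suppose that $z_1,\dots,z_j$ have been selected and $v$ is next. The integer solutions of $\sum_l a_lz_l=v$ form either the empty set or a lattice coset $a^0+\Lambda$, computable in polynomial time. In the latter case, the solver with target $a^0$ yields a solution whose norm is within a factor $\Gamma(j)$ of the minimum. If we obtain a solution of norm at most $\sqrt j\,\Gamma(j)$, we record it. Otherwise we select $v$, which then represents itself.

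A selected number is never a $\{0,\pm1\}$-combination of its predecessors. So the $2^t$ subset sums of the $z_l$ are distinct. Each is an integer combination of the $k$ rationals with coefficients in $[-t,t]$. Hence

$$2^t\le(2t+1)^k, \tag{3}$$

which gives $t=O(k\log2k)$. ∎

The plurality axioms have no subtraction rule, so we must remove negative coefficients. Appendix B proves that this is inexpensive.

**Lemma 4.** *Let $\mu$ be a positive integer. Suppose that some integers in $[0,\mu/2]$ are given in the form (2), with $0<z_l\le\mu/2$ and $|a_l|<T$, where $T\ge\max\{t,2\}$ is a power of two. In polynomial time, one can partition $\mu$ into $O(1+t\log T)$ positive integers and express every given integer as a subset sum of the parts.*

*Proof of Theorem 1.* For plurality, put $\mu=\max_x\alpha_x$ and $v_x=\min\{\alpha_x,\mu-\alpha_x\}$. By Lemma 1, the $v_x$ are $\{0,\pm1\}$-combinations of $L$ rationals. Apply Lemmas 3 and 4. Taking complements where necessary, every $\alpha_x$ is a subset sum of the resulting parts, so Lemma 2 applies.

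For Borda, fix an alternative $o$ and put $v_{xy}=\delta_{xy}+\delta_{yo}+\delta_{ox}$. Then $v$ is antisymmetric and $v-\delta$ is a gradient. The map $\delta\mapsto v$ annihilates gradients and sends each $\tau_\pi$ to a $\{0,\pm1\}$-matrix. By Lemma 1, we may therefore apply Lemma 3 to the numbers $|v_{xy}|$ with $k=L$. This gives $v=\sum_lz_lX_l$, where the $X_l$ are antisymmetric integer matrices with entries of magnitude at most $\sqrt t\,\Gamma(t)$.

Binary expansion splits each $X_l$ into $O(\log(2t\Gamma(t)))$ antisymmetric $\{0,\pm1\}$-matrices. Numbering the alternatives and grouping pairs by $x+y\bmod m$ splits each of these into $m$ oriented matchings. By (1), an oriented matching has the form $(\tau_\pi+\tau_{\pi'})/2$. Lemma 2 now gives the stated length.

With the nearest-plane algorithm, the lengths are $O(L^2\log^2m)$ and $O(mL^2\log^2m)$. Return instead the $O(m)$-step or $O(m^2)$-step explanation of Peters et al. if it is shorter. The ratios follow from $\min\{L\log^2m,\ m/L\}\le\sqrt m\log m$. ∎

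## 4 A Computational Lower Bound

### 4.1 Mathematical Framework

Let $\chi_d$ be a centered Gaussian of variance $d$, rounded to an integer and conditioned to lie in $[-d,d]$. We call an efficiently samplable random array over $[q]$ *pseudorandom* if no randomized polynomial-time algorithm distinguishes it from a uniform array with non-negligible advantage.

**Definition 1.** *LWE is* hard with modulus $q=q(d)$ *if, for every polynomial $N=N(d)$, the pair $(U,(Us+e)\bmod q)$ is pseudorandom. Here $U\in[q]^{N\times d}$ is uniform, and $s,e$ have independent entries from $\chi_d$.*

- *For rational $\gamma\in(0,1)$, the assumption $\mathrm{LWE}_\gamma$ is hardness with $q=2^{\lceil d^\gamma\rceil}$.*
- *The assumption $\mathrm{LWE}_{\rm poly}$ is hardness with $q=2^{c\lceil\log d\rceil}$ for every positive integer $c$.*

This is the problem of Regev [2009] in the small-secret form of Applebaum et al. [2009]. Breaking it would give an efficient quantum algorithm for approximating shortest vector lengths in worst-case lattices within $q\cdot\mathrm{poly}(d)$ [Regev, 2009, Peikert et al., 2017]. Hardness for one power of two implies hardness for every smaller power, by reducing the samples. In particular, each $\mathrm{LWE}_\gamma$ implies $\mathrm{LWE}_{\rm poly}$.

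**Definition 2** (Hambardzumyan et al., 2023)**.** *A $0/1$ matrix is* blocky *if its support is a union of rectangles, no two of which share a row or a column. The* blocky rank $\operatorname{br}(M)$ *is the least number of blocky matrices whose rational span contains $M$.*

The following bound is known [Pudlák and Rödl, 1994; see Hambardzumyan et al., 2026]. Appendix C includes a proof.

**Lemma 5.** *Every $N\times N$ matrix with $0/1$ entries has blocky rank $O(N/\log N)$.*

We encode $M\in[2^b]^{N\times N}$ as a profile $\mathbf R_M$ on any number $m\ge2N$ of alternatives. Assign distinct alternatives to the $N$ rows and $N$ columns. Splitting $M$ by binary digits and cyclic diagonals gives $M=\sum_{i<b}\sum_{j<N}2^iP_{ij}$, where each $P_{ij}$ is a partial permutation matrix, possibly zero. Include $2^i$ copies of the two rankings (1) for $P_{ij}$.

The resulting profile has $n=2N(2^b-1)$ voters and is computable in time polynomial in $m$ and $b$. Its margins from row alternatives to column alternatives are $2M$, and all other pairs are tied.

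**Lemma 6.** *Every $M\in[2^b]^{N\times N}$ satisfies*

$$L_{\rm B}(\mathbf R_M)=O\big(\operatorname{br}(M)+\min\{m,\log(nm)\}\big).$$

*If $N\ge11$ and $M$ is uniform, then with probability at least $1-2^{-bN^2/2}$,*

$$L_{\rm B}(\mathbf R_M)>\tfrac1{16}\min\{N^2,\ Nb/\log N\}. \tag{4}$$

*Proof.* By (1), each blocky matrix is realized by two rankings, so the first claim follows from Lemma 2.

The second is a count in the style of Stearns [1959]. Let $k$ be the floor of the right side of (4), and suppose $L_{\rm B}(\mathbf R_M)\le k$. Restrict Lemma 1 to the row-column pairs. Then $M$ lies in one of at most $((2N)!)^k$ subspaces of dimension at most $k+2N$. A subspace of dimension $r$ projects injectively onto some $r$ coordinates, so it contains at most $2^{br}$ of our matrices. Finally,

$$k\log((2N)!)\le4kN\log N\le bN^2/4,\qquad b(k+2N)\le bN^2/4.$$

So at most $2^{bN^2/2}$ of the $2^{bN^2}$ matrices violate (4). ∎

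It remains to build pseudorandom matrices with long entries and small blocky rank. For the recursion we use a measure that behaves well under matrix multiplication.

**Definition 3.** *A matrix has* width $k$ at height $H$ *if it equals $\sum_{i=1}^kw_iu_iv_i^{\mathsf T}$, where the $w_i$ are integers of any size and the $u_i,v_i$ are integer vectors with entries in $[-H,H]$.*

Given $B\in[q]^{d\times d}$ and $N\ge d\ge2$, draw $S,E\in\mathbb Z^{N\times d}$, $S'\in\mathbb Z^{d\times N}$ and $E'\in\mathbb Z^{N\times N}$ with independent entries from $\chi_d$. Put

$$Y=(SB+E)\bmod q,\qquad M=(YS'+E')\bmod q. \tag{5}$$

We call $M$ the *$N$-stretch* of $B$.

**Lemma 7.** *If $B$ has width $k$ at height $H\ge1$, then $M$ has width $k+2N$ at height $3d^4H$, and*

$$\operatorname{br}(M)=O\big(k\log^2(dH)+N\log d/\log N\big).$$

*If $B$ is pseudorandom, $N$ is polynomial in $d$, and LWE is hard with modulus $q$, then $Y$ and $M$ are each pseudorandom.*

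*Proof.* Over the integers,

$$M=SBS'+F-qC,\qquad F=ES'+E',\qquad C=\lfloor(SBS'+F)/q\rfloor.$$

Entries of $SBS'$ have magnitude at most $d^4q$, and entries of $F$ at most $d^3+d$. So entries of both $F$ and $C$ have magnitude at most $3d^4$, *regardless of $q$*. Summing over columns shows that $F$ and $qC$ each have width $N$ at height $3d^4$. The matrix $SBS'$ has width $k$ at height $d^2H$. This proves the width bound.

Split the vectors representing $SBS'$ by signs and binary digits. Outer products of $0/1$ vectors are blocky, so $\operatorname{br}(SBS')=O(k\log^2(dH))$. Split $F$ and $C$ in the same way into $O(\log d)$ matrices with $0/1$ entries, and apply Lemma 5. This proves the bound on $\operatorname{br}(M)$.

For pseudorandomness, first replace $B$ by a uniform matrix. Each row of $Y$ is then an LWE vector with matrix $B^{\mathsf T}$, so the rows can be replaced by uniform rows one at a time. Once $Y$ is uniform, the same argument applies to the columns of $M$. Each of these polynomially many replacements changes a distinguisher's acceptance probability negligibly. ∎

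### 4.2 Theorem Statement and Proof

Two classes of profiles are *hard to distinguish* if no randomized polynomial-time algorithm, for all large $m$, classifies every member of either class correctly with probability at least $2/3$.

**Theorem 2.** *There is an absolute constant $c_0$ such that the following statements hold for every $\varepsilon>0$.*

(a) *Under $\mathrm{LWE}_\gamma$, it is hard to distinguish $L_{\rm B}\le c_0m$ from $L_{\rm B}>\max\{c_0m,\ m^{1+\gamma-\varepsilon}\}$, provided $\varepsilon<\gamma$.*

(b) *Under $\mathrm{LWE}_\gamma$, it is hard to distinguish $L_{\rm B}\le m^{2-\gamma+\varepsilon}$ from $L_{\rm B}>m^2/64$, provided $\varepsilon<\gamma$.*

(c) *Under $\mathrm{LWE}_{\rm poly}$, no polynomial-time algorithm approximates $L_{\rm B}$ within a constant factor, even on profiles with at most $m$ voters.*

A single stretch does not give (a) and (b), because a uniform matrix $B$ with long entries is itself too expensive. We alternate two operations. Concatenating the digits of independent matrices lengthens the entries but multiplies the width. Stretching then enlarges the matrix until its width is again linear in its side length.

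**Lemma 8.** *Assume $\mathrm{LWE}_\gamma$, and fix positive integers $J,\sigma$ with $J\le\gamma(J+\sigma-1)$. For an integer parameter $\lambda\to\infty$, put $b_j=\lambda^j$ and $N_j=\lambda^{\sigma+j}$. For every $0\le j\le J$ there is a pseudorandom $M_j\in[2^{b_j}]^{N_j\times N_j}$ that always has width $(2j+1)N_j$ at height $\lambda^{O(1)}$.*

*Proof.* Let $M_0$ be a uniform $0/1$ matrix. For $j\ge1$, take $\lambda$ independent copies of $M_{j-1}$ and form

$$B=\sum_{i=0}^{\lambda-1}2^{ib_{j-1}}M_{j-1}^{(i)}. \tag{6}$$

Replacing the copies by uniform matrices one at a time shows that $B$ is pseudorandom over $[2^{b_j}]$. It has width $\lambda(2j-1)N_{j-1}=(2j-1)N_j$.

Let $M_j$ be the $N_j$-stretch of $B$, with $d=N_{j-1}$ and $q=2^{b_j}$. Since $j/(j+\sigma-1)$ is nondecreasing, we have $b_j\le d^\gamma$. So LWE is hard with modulus $q$. By Lemma 7, $M_j$ is pseudorandom and has width $(2j+1)N_j$. The height grows by a polynomial factor in each of the constantly many rounds. ∎

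*Proof of Theorem 2.* In each part we give a pseudorandom $M$ for which $\mathbf R_M$ always has a short explanation. By (4), a uniform matrix of the same format almost never does. A distinguisher for the profiles would therefore contradict pseudorandomness.

(a) Put $\sigma=\lceil J/\gamma\rceil-J+1$, which satisfies the condition of Lemma 8. Choose $J$ so large that

$$\frac{J}{\sigma+J+1}=\frac J{\lceil J/\gamma\rceil+2}\ge\gamma-\frac\varepsilon2.$$

Set $b=b_J$, $N=\lambda N_J$ and $m=2N$, so that $N^{\gamma-\varepsilon/2}\le b\le N$. Let $M$ be the $N$-stretch of $M_J$ with modulus $2^b$. Since $b\le N_J^\gamma$, Lemma 7 shows that $M$ is pseudorandom.

In the bound of Lemma 7 on $\operatorname{br}(M)$, the first term is $O(N_J\log^2\lambda)=o(N)$. The second is $O(N)$ with an absolute constant. Lemma 6 thus gives $L_{\rm B}(\mathbf R_M)\le c_0m$ for large $\lambda$. For a uniform matrix, (4) gives $L_{\rm B}>Nb/(16\log N)$, which exceeds both $c_0m$ and $m^{1+\gamma-\varepsilon}$ for large $\lambda$.

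(b) Concatenate, as in (6), $r=\lceil N\log N/b\rceil$ independent copies of the matrix from (a). The result is pseudorandom, and its blocky rank is

$$O(rN)=O(N^{2-\gamma+\varepsilon/2}\log N).$$

Its profile therefore has $L_{\rm B}\le m^{2-\gamma+\varepsilon}$ for large $\lambda$. The entries now have at least $N\log N$ bits, so the right side of (4) is $N^2/16=m^2/64$.

(c) Fix an integer $D\ge3$. Put $N=d^D$, $b=\lfloor\log N\rfloor$ and $m=2N^2$, so that $n=2N(2^b-1)\le m$. A uniform $B\in[2^b]^{d\times d}$ has width $d^2$ at height $1$. Its $N$-stretch $M$ is pseudorandom under $\mathrm{LWE}_{\rm poly}$. By Lemmas 6 and 7,

$$L_{\rm B}(\mathbf R_M)=O(d^2\log^2d+N/D+\log N)\le c_1N/D$$

for large $d$, where $c_1$ is absolute. The right side of (4) is at least $N/32$. The gap $D/(32c_1)$ exceeds any given constant when $D$ is large. ∎

An explanation algorithm yields a distinguisher by reporting the length of its output. Taking $\gamma$ close to $1$ gives the following.

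**Corollary 1.** *Assume $\mathrm{LWE}_\gamma$ for every $\gamma<1$, and let $\varepsilon>0$. No polynomial-time explanation algorithm for Borda has ratio $O(m^{1-\varepsilon})$. None guarantees length $o(m^2)$ on the profiles with $L_{\rm B}\le m^{1+\varepsilon}$.*

### 4.3 Implications for Plurality

For plurality, the first half of one stretch suffices. We pack vectors into integers and account for the carries, in the spirit of Lyubashevsky et al. [2010].

**Theorem 3.** *Under $\mathrm{LWE}_\gamma$, there is a constant $c$ such that it is hard to distinguish $L_{\rm P}\le c\,m^{1/(1+\gamma)}\log m$ from $L_{\rm P}>m/4$. If $\mathrm{LWE}_\gamma$ holds for every $\gamma<1$, then no polynomial-time explanation algorithm for plurality has ratio $O(m^{1/2-\varepsilon})$ for any $\varepsilon>0$.*

*Proof.* Let $b=\lceil d^\gamma\rceil$, $q=2^b$, $N=db$ and $m=N+1$. Put $g=(1,q,\dots,q^{d-1})^{\mathsf T}$. Given $Y\in[q]^{N\times d}$, let $v=Yg\in[2^N]^N$, and form a profile with plurality scores

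$$\alpha_0=2\cdot4^N,\qquad\alpha_i=4^N+v_i\quad(1\le i\le N).$$

Suppose that $Y$, and hence $v$, is uniform. If $L_{\rm P}\le N/3$, then by Lemma 1 the vector $(\alpha_1,\dots,\alpha_N)$ lies in the span of $\lfloor N/3\rfloor$ vectors in $\{0,1\}^N$. There are at most $2^{N^2/3}$ such spans, and each contains at most $2^{N^2/3}$ of the $2^{N^2}$ possible vectors. So $L_{\rm P}>N/3\ge m/4$ with probability $1-o(1)$.

Now let $Y$ be the pseudorandom matrix in (5), with $B$ uniform. Then $Y=SB+E-qC$ for an integer matrix $C$ with entries in $[-d^2,d^2]$, and

$$v=S(Bg)+Eg-C(qg).$$

Splitting the $3d$ columns of $S,E,C$ by signs and binary digits gives $v=\sum_{j=1}^kw_j\mathbf 1_{A_j}$. Here $k=O(d\log d)$, and the $w_j$ are nonzero integers of magnitude at most $d^22^N$.

Let $W^+$ and $W^-$ be the total magnitudes of the positive and negative $w_j$. Both are below $4^N$ for large $d$. The numbers $|w_1|,\dots,|w_k|$, $4^N-W^+$ and $4^N-W^-$ partition $\alpha_0$, and

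$$\alpha_i=(4^N-W^-)+\sum_{w_j>0,\ i\in A_j}w_j+\sum_{w_j<0,\ i\notin A_j}|w_j|.$$

Lemma 2 gives $L_{\rm P}=O(d\log d)$. Since $d\le m^{1/(1+\gamma)}$, the first claim follows. The gap is $\Omega(m^{\gamma/(1+\gamma)}/\log m)$, which gives the second. ∎

The exponents in Theorems 1 and 3 agree for every $\gamma$. With a $2^{t^\gamma}$-solver, Theorem 1 gives length $O((L\log m)^{1+\gamma})$. Together with the $O(m)$ bound, this yields ratio $O(m^{\gamma/(1+\gamma)}\log m)$.

The connection with lattices also limits what NP-hardness can show. Appendix D proves the following.

**Proposition 1.** *There is a constant $c$ such that, unless $\mathrm{NP}=\mathrm{coNP}$, the following promise problem is not NP-hard under deterministic many-one reductions: given $\mathbf R$ and a positive integer $K$, accept if $L_{\rm P}(\mathbf R)\le K$ and reject if $L_{\rm P}(\mathbf R)>cK\log^2m$.*

## 5 Discussion

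First, our lower bounds are conditional and concern worst-case guarantees in two fixed axiom systems. Heuristics may still do well on real elections. The polynomial gaps for Borda use exponentially many voters, or equivalently voters with long integer weights. The thresholds in Theorem 2(a) and (b) force this: splitting $\delta^{\mathbf R}$ into binary digits and matchings, as in Section 3, always gives length $O(m\log2n)$.

Second, under our strongest assumption the optimal exponent of the ratio is exactly $1/2$ for plurality. For Borda we only place it between $1$ and $3/2$. Theorem 1 finds a subquadratic explanation whenever $L_{\rm B}\le m^{1/2-\varepsilon}$, and Corollary 1 excludes this guarantee for $L_{\rm B}\le m^{1+\varepsilon}$. The range in between remains open.

## Broader Impact

When a system produces a long explanation, users may infer that the decision has no simple justification. Under the assumptions above, every efficient system for these axioms has inputs on which that inference is wrong.

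## A Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $c_\pi$ be the margin matrix of $\mathbf R^\pi_{\rm cyc}$. The margin between the alternatives in positions $i<j$ of $\pi$ is $m-2(j-i)$. Hence $m\tau_\pi-c_\pi$ is a gradient. The margin matrix of $\mathbf R^A_{\rm elem}$ is $2\nabla\mathbf 1_A$.

Fix a shortest Borda explanation. Let $V$ be spanned by the gradients and by one $\tau_\pi$ for each CYCL instance used. Suppose $\delta^{\mathbf R}\notin V$. Choose a linear functional $\phi$ that vanishes on $V$ and has $\phi(\delta^{\mathbf R})=1$. Choose $u\in\mathbb Q^{\mathcal A}$ with $\arg\max(\beta^{\mathbf R}+u)\ne\arg\max\beta^{\mathbf R}$, and define

$$f(\mathbf P)=\arg\max\big(\beta^{\mathbf P}+\phi(\delta^{\mathbf P})u\big).$$

These scores are additive in $\mathbf P$, so $f$ satisfies REINF, REINF-SUB, MULT and SIMP. It agrees with Borda whenever $\delta^{\mathbf P}\in V$, so it also satisfies ELEM, CANC and the CYCL instances used. Every line of the explanation is therefore true of $f$. But the last line is false of $f$, a contradiction.

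For plurality, let $V$ be spanned by the vectors $\mathbf 1_A$ of the LOLLI instances used, and replace both $\beta$ and $\delta$ by $\alpha$. The resulting rule satisfies REINF, TOPS and those LOLLI instances, which gives the same contradiction. ∎

*Proof of Lemma 2.* For part 1, let the combination be $\sum_jw_j\tau_{\pi_j}$. Dropping terms and reversing rankings, we may assume that all $w_j>0$. Then $m\delta^{\mathbf R}=\sum_jw_jc_{\pi_j}+\nabla p$ for some $p$. Each $c_\pi$ has zero row sums, so comparing row sums gives $\nabla p=\nabla\beta^{\mathbf R}$.

The deficits $\max_y\beta^{\mathbf R}_y-\beta^{\mathbf R}_x$ are integers in $[0,2nm]$. Using level sets or binary digits, write their vector as $\sum_ih_i\mathbf 1_{\mathcal A\setminus A_i}$, with positive integers $h_i$ and $O(\min\{m,\log(nm)\})$ terms. Then $\nabla\beta^{\mathbf R}=\sum_ih_i\nabla\mathbf 1_{A_i}$, and $W=\mathcal A\cap\bigcap_iA_i$ is the Borda outcome.

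Let $D$ be a common denominator of the $w_j$. The profiles

$$\mathbf P=\mathbf R^{\mathcal A}_{\rm elem}\oplus\bigoplus_j2Dw_j\mathbf R^{\pi_j}_{\rm cyc}\oplus\bigoplus_iDh_i\mathbf R^{A_i}_{\rm elem},\qquad\mathbf Q=2Dm\,\mathbf R$$

have equal margins. ELEM, CYCL, MULT and REINF derive $[\mathbf P\mapsto W]$ with $O(1)$ lines per summand. CANC gives complete ties at $\mathbf Q\oplus\overline{\mathbf P}$ and $\mathbf P\oplus\overline{\mathbf P}$. Now REINF gives $[\mathbf Q\oplus\overline{\mathbf P}\oplus\mathbf P\mapsto W]$, REINF-SUB gives $[\mathbf Q\mapsto W]$, and SIMP gives $[\mathbf R\mapsto W]$.

For part 2, let the parts be $h_1,\dots,h_k$, and let $A_j$ contain the alternatives whose subset sum uses $h_j$. Exactly the winners use every part, so $\bigcap_jA_j$ is the plurality outcome. LOLLI and REINF derive this outcome at $\bigoplus_jh_j\mathbf R^{A_j}_{\rm lolli}$ in $O(k)$ lines, and TOPS transfers it to $\mathbf R$. ∎

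## B Proof of Lemma 4

If $\mu<4$, use parts equal to $1$. Otherwise we construct three groups of parts.

**Remainders.** Let $Q_l$ be the largest power of two not exceeding $\max\{1,z_l/(2T^2)\}$. Write $z_l=h_lQ_l+r_l$ with $0\le r_l<Q_l$. Since $z_l/Q_l<4T^2$, we have $h_l+1\le4T^2$.

If $r_l>0$, then $Q_l\ge2$, and so $Q_l\le z_l/(2T^2)$. For each such $l$, create the parts

$$2^ir_l\quad\text{and}\quad2^i(Q_l-r_l)\qquad(0\le i<\log T).$$

They total less than $TQ_l\le z_l/(2T)$. The total over all $l$ is at most $\mu/4$.

Consider a given integer $v=\sum_{z_l\le v}a_lz_l$. For each $l$ in this sum with $r_l>0$, use these parts to pay $a_lr_l$ if $a_l\ge0$, and $|a_l|(Q_l-r_l)$ if $a_l<0$. The amount paid is at most $tv/(2T)\le v/2$. The balance $u$ therefore lies in $[0,\mu/2]$. Moreover,

$$u=\sum_la_l'Q_l,\qquad a'_l\in\{a_lh_l,\ a_l(h_l+1)\},\qquad|a_l'|\le4T^3.$$

**Low digits.** Call a binary position $i\ge0$ *marked* if $Q_l\le2^i\le4T^4Q_l$ for some $l$. There are $O(t\log T)$ marked positions.

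We claim that the digits of $u$ are constant on every interval $[i,i']$ of unmarked positions. Each $l$ has either $Q_l\ge2^{i'+1}$ or $4T^4Q_l<2^i$. Terms of the first kind vanish modulo $2^{i'+1}$. Terms of the second kind sum to an integer $u_0$ with $|u_0|<2^i$, because $t\le T$. So the digits in $[i,i']$ are all $0$ if $u_0\ge0$ and all $1$ otherwise.

Let $P=2^p$ be the largest power of two not exceeding $\mu/4$. Create a part $2^i$ for every marked $i<p$. Also create a part $\sum_{i\in I}2^i$ for each of the at most $t+1$ maximal unmarked intervals $I\subseteq\{0,\dots,p-1\}$. These parts total $P-1<\mu/4$. By the claim, $u\bmod P$ is a subset sum of them.

**High digits.** Create $\lfloor\mu/(2P)\rfloor\le3$ parts equal to $P$. They total at most $\mu/2$, and they suffice to pay $P\lfloor u/P\rfloor$.

None of the parts depends on $v$. Together they total less than $\mu$, so one further part completes the partition. ∎

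## C Proof of Lemma 5

We may assume that $N$ is large. Put $g=\lfloor\frac12\log N\rfloor$, and divide the rows into $G=\lceil N/g\rceil$ groups of size at most $g$. For each group and each of $2G$ colors, independently choose a uniformly random subset of the group.

For each column, process the groups in order. Give each group a color, not yet used for this column, whose subset equals the column's support in that group. At least $G$ colors are unused at each step, and their identity depends only on earlier groups. A step therefore fails with probability at most $(1-N^{-1/2})^G=o(N^{-2})$. So for some choice of subsets, all steps succeed.

Fix a color. For each group, take the rectangle formed by its subset of that color and the columns that gave it that color. These rectangles share no rows and no columns, so they form a blocky matrix. The $2G$ blocky matrices sum to the given matrix. ∎

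## D Proof of Proposition 1

Aharonov and Regev [2005] give a constant $c'\ge1$ and a polynomial-time verifier for a full-rank lattice in dimension $j$, a target, and a radius $r$. It accepts some polynomial-size witness if the target is at distance greater than $c'\sqrt j\,r$ from the lattice. It accepts none if the distance is at most $r$.

Take the numbers $v_x$ from the proof of Theorem 1. Consider the scan in Lemma 3, modified to select $v$ exactly when $\sum_{l\le j}a_lz_l=v$ has no integer solution of norm at most $c'j^{3/2}$. This scan need not be efficient. Suppose it selects $t\le m$ numbers. Lemmas 4 and 2 give $L_{\rm P}=O(1+t\log m)$.

Each selected $v$ has a certificate that it is not a $\{0,\pm1\}$-combination of its predecessors. If the equation has no integer solution, this can be checked directly. Otherwise, use the verifier with lattice $\Lambda$, target $a^0$ and radius $j$. Adjoining the orthogonal vector $2v(z_1,\dots,z_j)$ makes $\Lambda$ full-rank without changing its distance to $a^0$.

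By Lemma 1 and the argument for (3), any list of $t$ of the $v_x$ certified in this way proves that $L_{\rm P}\ge t/\log(2m+1)$. If $L_{\rm P}>cK\log^2m$ and $c$ is large enough, the scan has $t>K\log(2m+1)$. Its certificates then prove that $L_{\rm P}>K$.

So every instance to be rejected has a polynomial-size certificate, and no instance to be accepted has one. A many-one reduction from satisfiability would therefore imply $\mathrm{NP}=\mathrm{coNP}$. ∎
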